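# Spectral Clustering Without a Spectral Gap Beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering projects the data onto its top $k$ singular vectors and runs $k$-means. Löffler, Zhang and Zhou proved that it attains the optimal error $\exp(-(1-o(1))\Delta^2/8\sigma^2)$ on isotropic Gaussian mixtures with separation $\Delta$, without any assumption on the singular values of the signal. For other noise distributions, this rate was known only under a spectral gap or for modified algorithms.

We show that the optimal rate persists without a gap when the clusters have arbitrary unknown covariances and the whitened noise satisfies the Hanson–Wright inequality. We also show that it fails for general sub-Gaussian noise. There, for two balanced clusters in dimension a large constant times the sample size, the worst-case error is of order $(\sigma/\Delta)^4$.

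The positive result rests on a new delocalization theorem: the coordinates of the leading singular vectors of a data matrix have sub-Gaussian tails, uniformly over the dimension, the covariance and the signal.

## 1 Introduction

A basic task in unsupervised learning is to split high-dimensional samples into groups. A standard method reduces the dimension with an SVD and then runs $k$-means [VW04, KK10]. Its only parameter is the number of groups. We ask how accurate this method is when it is run without further corrections.

**Mixture model.** We observe
$$X_i=\theta_{z_i}+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n.$$
The centers $\theta_1,\dots,\theta_k$ and labels $z_i\in[k]$ are unknown, and the noise vectors are independent with scale $\sigma$. In matrix form, $X=P+E\in\mathbb R^{p\times n}$ with $\operatorname{rank}P\le k$. Let $\Delta$ be the smallest distance between two centers. The loss $\ell$ is the fraction of mislabeled samples, minimized over relabelings.

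**Optimality under Gaussian noise.** For $N(0,\sigma^2I)$ noise, the minimax error is at least $\exp(-(1+o(1))\Delta^2/8\sigma^2)$ [LZ16]. Löffler, Zhang and Zhou [LZZ21] showed that spectral clustering attains this rate. For a fixed number of balanced clusters, they require $\Delta\gg\sigma(1+p/n)$.

Their theorem needs no spectral gap. This matters because well-separated centers can be nearly linearly dependent. In that case some of the top $k$ singular vectors are noise, or mixtures of noise and signal, and perturbation bounds say nothing about them.

**Limitations of prior guarantees.** The proof in [LZZ21] controls these vectors through the rotation invariance of Gaussian noise. Zhang and Zhou [ZZ24] write of this technique that "it is unclear whether it is possible to be extended to either sub-Gaussian distributed errors or unknown covariance matrices." They obtain three guarantees for sub-Gaussian noise:

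- the exponential rate, if the rank of $P$ is known and its smallest nonzero singular value is much larger than $\|E\|$;
- the exponential rate for a different algorithm, which selects the number of singular vectors adaptively;
- the polynomial rate $O(k\|E\|^2/n\Delta^2)$ for the original algorithm with no gap.

When $p\asymp n$, the last bound is of order $\sigma^2/\Delta^2$. It certifies exact recovery only for $\Delta\gtrsim\sigma\sqrt n$, compared with $\Delta\gtrsim\sigma\sqrt{\log n}$ under Gaussian noise.

> **Question.** *Without a spectral gap, does spectral clustering attain the optimal exponential rate when the noise is sub-Gaussian or has unknown covariance?*

### 1.1 Our contributions

The answer depends on whether quadratic forms of the noise concentrate.

**Informal Assumption 1.1 (Regular noise).** Each cluster has its own unknown covariance matrix, and the whitened noise vectors satisfy the Hanson–Wright inequality.

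This covers nondegenerate Gaussian mixtures, and invertible linear images of vectors with independent, standardized sub-Gaussian coordinates. The covariances may be arbitrarily ill-conditioned.

**Theorem 1.2 (Main guarantee, informal).** *Consider a fixed number of balanced clusters with regular noise. If $\Delta\gg\sigma(1+p/n)$, then spectral clustering satisfies*
$$\mathbb E\,\ell\le\exp\Big(-(1-o(1))\frac{\Delta^2}{8\sigma^2}\Big)+e^{-n}.$$

Sub-Gaussian tails alone do not give this conclusion.

**Theorem 1.3 (General sub-Gaussian noise, informal).** *Consider two balanced clusters, with $p$ a large constant times $n$ and $1\ll\Delta/\sigma\ll n^{1/4}$. Over all centers and all i.i.d. $\sigma$-sub-Gaussian noise, the worst-case expected error of spectral clustering is $\Theta(\sigma^4/\Delta^4)$.*

Both upper bounds compare the algorithm with an oracle that knows the centers. For a fixed number of balanced clusters, the excess error is governed by $Q\asymp\Delta^4/(\sigma^4(1+p/n)^2)$. It is at most $e^{-cQ}$ for regular noise and at most $C/Q$ for sub-Gaussian noise. We prove that both orders are attained. In particular, the condition $\Delta\gtrsim\sigma p/n$ is needed for the optimal rate even under isotropic Gaussian noise.

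**Technical novelty (see also Section 4).** The difficulty is to show that no single sample has a large coordinate in a leading singular vector, even when that vector is unstable. For a sample $i$ in a cluster of size $s$, we prove that the $j$th right singular vector satisfies
$$\mathbb P\big(v_j(i)^2>C(j+t)/s\big)\le e^{-t}.$$
The constant does not depend on $p$, $n$, the covariance, or the other clusters. The proof never approximates $v_j$. It shows that among $m$ samples with the same second moment matrix, a given one dominates the others with probability at most $e^{-cm}$.

### 1.2 Additional related works

Exponential rates are known for other procedures, including Lloyd iterations on the original data [LZ16], semidefinite relaxations [GV19], and methods that delete the diagonal of the Gram matrix [AFW22, Nda22]. Qing [Qin26] uses diagonal deletion for mixtures with sample-specific heterogeneity. Zhang, Wang, Zhou and Zou [ZWZZ26] prove consistency of spectral clustering for a class of non-Gaussian mixtures. Unmodified SVD algorithms for the stochastic block model are studied in [Vu18, MZ23].

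Local laws give delocalization for sample covariance matrices [BKYY16, KY17]. They impose conditions on the population spectrum and lose factors of $n^{o(1)}$. We need tail bounds at level $e^{-\Delta^2/\sigma^2}$, where $\Delta/\sigma$ may grow arbitrarily slowly, so we cannot afford such factors.

Three ingredients come from earlier work. The analysis of the $k$-means step is standard [KK10, LZZ21]. Our treatment of large singular values adapts the leave-one-out approach of [ZZ24]. Our Gaussian lower bound uses rotation invariance, as in [LZZ21].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. The projection onto a subspace $V$ is $\Pi_V$. Every cluster has at least $s\ge2$ samples. The constants $C,c>0$ may change from line to line. They depend only on the parameter $K$ below, and are absolute when regularity is not assumed.

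**SVD and leverage.** Write $X=\sum_j\hat\sigma_ju_jv_j^\top$, where $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ are the positive singular values. Set
$$\hat X=\sum_{j\le k}\hat\sigma_ju_jv_j^\top,\qquad \rho_i^2=\sum_{j\le k}v_j(i)^2 .$$
Note that $\sum_i\rho_i^2\le k$.

**Oracle error.** For $\eta\in[0,1]$, define
$$\mathrm{Or}(\eta)=\frac1n\sum_{i=1}^n\mathbb P\Big(\exists b\ne z_i:\ \langle\varepsilon_i,\theta_b-\theta_{z_i}\rangle\ge\tfrac{1-\eta}2\|\theta_b-\theta_{z_i}\|^2\Big).$$
Thus $\mathrm{Or}(0)$ is the error of assigning each sample to its nearest true center, with ties counted as errors.

**Definition 2.1 (Regular vector).** A random vector $\xi$ is *$K$-regular*, for $K\ge1$, if $\mathbb E\,\xi\xi^\top=I$ and, for every symmetric $A$ and $t>0$,
$$\mathbb P\Big(|\xi^\top A\xi-\operatorname{tr}A|>K\big(\|A\|_F\sqrt t+\|A\|t\big)\Big)\le2e^{-t}.$$

The definition does not require mean zero. It holds for vectors with independent, centered, unit-variance sub-Gaussian coordinates [RV13]. It also holds for centered isotropic vectors with the convex concentration property [Ada15].

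## 3 Our Main Results

We state the assumptions and the algorithm, followed by the upper and lower bounds.

**Assumption 3.1 (Sub-Gaussian noise).** The $\varepsilon_i$ are independent, and $\mathbb E\,e^{\langle u,\varepsilon_i\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Assumption 3.2 (Regular noise).** There are positive definite matrices $\Sigma_1,\dots,\Sigma_k$ such that each $\Sigma_{z_i}^{-1/2}\varepsilon_i$ is $K$-regular.

**Algorithm 1 (Spectral clustering).**

1. Compute the rank-$k$ approximation $\hat X$.
2. Find a partition $\tilde z$ of the columns of $\hat X$ whose $k$-means cost is within a factor $10$ of the optimum. Let $\hat c_1,\dots,\hat c_k$ be its centroids.
3. Return labels $\hat z_i\in\arg\min_a\|\hat X_i-\hat c_a\|$.

An exact $k$-means solution is a valid output. Step 2 can also be carried out in polynomial time [KMN+04]. All our bounds hold for every valid output.

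**Theorem 3.3 (Upper bound on error).** *Let $\Lambda\ge\sigma\sqrt n$ and $\eta\in(0,1]$, and set*
$$\delta=\frac\Lambda{\sqrt s},\qquad Q=\frac{\eta^2\Delta^4}{k^2\delta^4}.$$
*Suppose that $\eta\Delta\ge Ck\delta$.*

1. *Under Assumption 3.1,* $\quad\mathbb E\,\ell\le\mathrm{Or}(\eta)+C/Q+\mathbb P(\|E\|>\Lambda)$.
2. *Under Assumptions 3.1 and 3.2,* $\quad\mathbb E\,\ell\le\mathrm{Or}(\eta)+e^{-cQ}+\mathbb P(\|E\|>\Lambda)$.

The dimension enters only through $\|E\|$. The choice $\Lambda=C\sigma\sqrt{n+p}$ always makes the last term at most $e^{-n}$. The Chernoff bound gives
$$\mathrm{Or}(\eta)\le(k-1)\exp\big(-(1-\eta)^2\Delta^2/8\sigma^2\big).$$

**Corollary 3.4 (Optimal exponent).** *Suppose Assumptions 3.1 and 3.2 hold and $\psi:=\dfrac{s\Delta}{k(n+p)\sigma}\ge C$. Then*
$$\mathbb E\,\ell\le\exp\Big(-\Big(1-\frac C\psi\Big)\frac{\Delta^2}{8\sigma^2}\Big)+e^{-n}.$$
*In particular, if $K$ is fixed, $\psi\to\infty$ and $\liminf\Delta^2/(\sigma^2\log n)>8$, then all labels are correct with probability tending to one.*

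*Proof.* Take $\Lambda=C\sigma\sqrt{n+p}$ and $\eta=C'k\delta^2/(\sigma\Delta)\asymp1/\psi$, with $C'$ large. Since $\delta\ge\sigma$, the hypothesis of Theorem 3.3 holds. Moreover $Q=C'^2\Delta^2/\sigma^2$, so $e^{-cQ}\le e^{-\Delta^2/\sigma^2}$. The prefactor $k$ is absorbed in the exponent because $\eta\Delta^2/\sigma^2\ge k$. Finally, $\mathbb P(\ell>0)\le n\,\mathbb E\,\ell$. ∎

This exponent is minimax optimal over a class that contains isotropic Gaussian noise [LZ16]. For a particular anisotropic mixture, $\mathrm{Or}(\eta)$ can be much smaller than the Chernoff bound above, since it involves only the noise along the lines joining the centers.

Next, we show that both remainder terms in Theorem 3.3 have the right order.

**Theorem 3.5 (Lower bounds on error).** *There are absolute constants $C_0,c_0>0$ with the following property. Let $k=2$, $s=n/2$, $\sigma=1$ and $Q_0=\Delta^4n^2/p^2$. Suppose that $p\ge C_0n$ and $C_0\le Q_0\le c_0n$.*

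1. *There are centers at distance $\Delta$ and i.i.d. noise satisfying Assumption 3.1 such that $\mathrm{Or}(\eta)=0$ for all $\eta<1$, but $\mathbb E\,\ell\ge c/Q_0$.*
2. *If also $\Delta\le c_0p/n$, there are centers at distance $\Delta$ such that $\mathbb E\,\ell\ge e^{-CQ_0}$ under $N(0,I_p)$ noise.*

Part 1, together with Theorem 3.3 at $\eta=1/2$, gives Theorem 1.3. In part 2, $Q_0=o(\Delta^2)$ whenever $\Delta=o(p/n)$, so the optimal rate fails in that part of the range.

## 4 Technical Overview

We prove Theorem 3.3 from two deterministic lemmas and the following result, which is proved in Appendix B.

**Theorem 4.1 (Delocalization).** *Let $X\in\mathbb R^{p\times n}$ have independent columns, and let $\mathcal I\subseteq[n]$. Suppose $X_l=L\xi_l$ for all $l\in\mathcal I$, where $L$ is a fixed invertible matrix and each $\xi_l$ is $K$-regular. Fix $i\in\mathcal I$, $j\ge1$ and $t\ge0$. With probability at least $1-e^{-t}$, every unit right singular vector $v$ with singular value $\hat\sigma_j>0$ satisfies*
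$$v(i)^2\le C(j+t)/|\mathcal I|.$$

Under Assumptions 3.1 and 3.2, each cluster is a valid choice of $\mathcal I$ (Lemma A.1).

**Step 1 (Locating the centroids).**

**Lemma 4.2.** *Suppose $\|E\|\le\Lambda$ and $\Delta/(\sqrt k\delta)$ exceeds a large constant. After relabeling,*
$$\max_a\|\hat c_a-\theta_a\|\le C\sqrt k\,\delta\le\Delta/8,$$
*and each of $\tilde z,\hat z$ differs from $z$ in at most $Ck\Lambda^2/\Delta^2$ places.*

**Step 2 (The effect of truncation on one sample).** Let $X^{(i)}$ be $X$ with column $i$ deleted. Let $U_i$ be the span of its top $k$ left singular vectors and the $k$ centers. Put $\omega_i=\|\Pi_{U_i}\varepsilon_i\|$.

**Lemma 4.3.** *Suppose $\|E\|\le\Lambda$, and let $b_i=\delta+\omega_i+\Lambda\rho_i$. For all $i$ and $a$,*
$$\|\hat X_i-\theta_{z_i}\|\le Cb_i,\qquad|\langle\hat X_i-X_i,\theta_a\rangle|\le C\delta b_i .$$

Both lemmas are proved in Appendix C.

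**Step 3 (Proof of Theorem 3.3).** Work on the event $\|E\|\le\Lambda$. Suppose $z_i=a$ and $\hat z_i=b\ne a$, and let $D=\|\theta_b-\theta_a\|$. Expanding $\|\hat X_i-\hat c_b\|^2\le\|\hat X_i-\hat c_a\|^2$ around $\theta_a$ gives
$$2\langle\hat X_i-\theta_a,\hat c_b-\hat c_a\rangle\ge\|\hat c_b-\theta_a\|^2-\|\hat c_a-\theta_a\|^2 .$$
Replace the centroids by the centers, using Lemma 4.2 and the first bound of Lemma 4.3. Then replace $\hat X_i$ by $X_i$, using the second bound. The result is
$$\langle\varepsilon_i,\theta_b-\theta_a\rangle\ge D^2/2-C\sqrt k\,\delta\,(D+b_i).$$

The hypothesis of the theorem ensures that $C\sqrt k\delta(D+\delta)\le\eta D^2/4$. Hence either the event in the definition of $\mathrm{Or}(\eta)$ occurs for sample $i$, or $\omega_i+\Lambda\rho_i\ge c\eta\Delta^2/(\sqrt k\delta)$. In the latter case,
$$\omega_i^2\ge ckQ\delta^2\qquad\text{or}\qquad\rho_i^2\ge ckQ/s. \tag{4.1}$$

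The hypothesis also makes $Q/k^2$ larger than any prescribed constant. The space $U_i$ is independent of $\varepsilon_i$ and has dimension at most $2k$. Since $\delta\ge\sigma$, fact (F1) of Appendix A shows that the first event in (4.1) has probability at most $e^{-cQ}$.

Since $\sum_i\rho_i^2\le k$, the second event holds for at most $Cs/Q$ indices. This proves part 1.

Under Assumption 3.2, apply Theorem 4.1 to each $j\le k$, with $t$ a small multiple of $Q$. The second event then has probability at most $ke^{-cQ}$. After decreasing $c$, this proves part 2. ∎

### 4.1 High-level proof sketch of Theorem 4.1

Group sample $i$ with $m-1$ random members of $\mathcal I$, where $m\asymp j+t$. These companions typically carry mass $O(m/|\mathcal I|)$ in $v$. It therefore suffices to show that sample $i$ does not dominate them.

Condition on all other columns. The restriction of $v$ to the group then solves an $m\times m$ system whose entries are quadratic and bilinear forms in the $m$ samples. The diagonal entries have a common mean, and their fluctuations are small compared with the spread of the spectrum. This prevents one coordinate from dominating.

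The obstacle is that the forms depend on the random eigenvalue $\hat\sigma_j^2$. A direct union bound over its values would depend on the dimension. We instead confine it to a deterministic window, and cut the window into $O(m^3)$ pieces. On each piece, a suitably shifted resolvent barely changes in trace norm.

## 5 Conclusion

Spectral clustering attains the optimal exponential rate without a spectral gap for mixtures with unknown covariances and regular noise. For general sub-Gaussian noise it does not, because a few long noise vectors can combine with a weak signal direction in one singular vector. We have not optimized the dependence on $k$ or on the imbalance $n/s$. Our lower bounds also require $p\ge C_0n$, and the worst-case sub-Gaussian rate for $p\ll n$ remains open.

## A Additional Preliminaries

We use Weyl's inequality and four classical facts. The first two follow from net arguments; see [Ver18, Chapter 4].

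**(F1)** Under Assumption 3.1, $\|E\|\le C\sigma\sqrt{n+p}$ with probability at least $1-e^{-n}$. For a fixed subspace $V$, we have $\|\Pi_V\varepsilon_i\|\le C\sigma\sqrt{\dim V+t}$ with probability at least $1-e^{-t}$.

**(F2)** Let $Z\in\mathbb R^{N\times d}$ have independent, centered, isotropic, sub-Gaussian rows. With probability at least $1-2e^{-t}$,
$$\|Z^\top Z-NI\|\le C\big(\sqrt{N(d+t)}+d+t\big),$$
where $C$ depends on the sub-Gaussian constant.

**(F3)** (Davis–Kahan.) Let $A\succeq0$ have rank $r$, and let $W$ be symmetric with $2\|W\|\le\lambda_r(A)$. Each of the top $r$ unit eigenvectors of $A+W$ lies within $2\|W\|/\lambda_r(A)$ of the range of $A$.

**(F4)** (Sylvester.) Congruent matrices have the same number of negative eigenvalues. Hence, for $G\succ0$, the number of negative eigenvalues of $G^{-1}-FF^\top$ equals the number of eigenvalues of $F^\top GF$ above $1$.

Taking $A=aa^\top$ in Definition 2.1 shows that a regular vector has sub-Gaussian marginals. If it is also centered, then
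$$\mathbb E\,e^{\langle a,\xi\rangle}\le e^{C\|a\|^2}\quad\text{for all }a. \tag{A.1}$$

**Lemma A.1 (Absorbing the mean).** *Let $\zeta$ be centered and $K$-regular, let $\Sigma\succ0$, and set $L=(\Sigma+\theta\theta^\top)^{1/2}$. Then $\xi=L^{-1}(\theta+\Sigma^{1/2}\zeta)$ is $C$-regular.*

*Proof.* We have $\xi=J\binom1\zeta$, where $J=L^{-1}[\theta,\Sigma^{1/2}]$ satisfies $JJ^\top=I$. Thus $\mathbb E\,\xi\xi^\top=I$. The matrix $J^\top AJ$ has the same trace, Frobenius norm and operator norm as $A$. Write $a$ for its lower-left block and $A'$ for its lower-right block. Then
$$\xi^\top A\xi-\operatorname{tr}A=2\langle a,\zeta\rangle+(\zeta^\top A'\zeta-\operatorname{tr}A').$$
Since $\|a\|\le\|A\|_F$, the claim follows from (A.1) and the regularity of $\zeta$. ∎

## B Delocalization of Leading Singular Vectors

Throughout this appendix, $\Xi=[\xi_1,\dots,\xi_m]\in\mathbb R^{p\times m}$ has independent $K$-regular columns. For $w\in\mathbb R^m$, let $w_{-1}=(w_2,\dots,w_m)$.

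**Proposition B.1 (No sample dominates).** *Fix a symmetric matrix $B$, an invertible matrix $L$, and $j\le p$. Let $m\ge Cj$ and $S=B+L\Xi\Xi^\top L^\top$. With probability at least $1-e^{-cm}$, for every $u$ with $Su=\lambda_j(S)u$, the vector $w=\Xi^\top L^\top u$ satisfies*
$$|w_1|\le C\|w_{-1}\|.$$

*Proof of Theorem 4.1.* Let $m=\lceil C'(j+t)\rceil$ with $C'$ large. If $m>|\mathcal I|$, the claim follows from $v(i)^2\le1$. Otherwise, draw a uniformly random $(m-1)$-subset $\mathcal J$ of $\mathcal I\setminus\{i\}$, independently of $X$.

Condition on $\mathcal J$ and on the columns outside $\mathcal J\cup\{i\}$. Apply Proposition B.1 to $S=XX^\top$, using $X^\top u=\hat\sigma_jv$. With probability at least $1-e^{-cm}$, every singular vector $v$ in question satisfies
$$v(i)^2\le C^2\sum_{l\in\mathcal J}v(l)^2. \tag{B.1}$$

Now fix an $X$ for which some such $v$ has $v(i)^2>2C^2m/|\mathcal I|$. The sum in (B.1) has mean at most $m/|\mathcal I|$ over $\mathcal J$. By Markov's inequality, (B.1) fails with probability at least $1/2$ over $\mathcal J$. Such matrices $X$ therefore have total probability at most $2e^{-cm}\le e^{-t}$. ∎

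### B.1 Proof of Proposition B.1

Multiplying the $\xi_i$ by independent random signs preserves $S$, each $|w_i|$, and regularity. We may therefore assume that the $\xi_i$ are centered.

Let $\gamma\in(0,1)$ be a small constant, to be chosen last. Call an event *likely* if it fails with probability at most $C'm^{C'}e^{-c'm}$, where $C',c'$ depend only on $K$ and $\gamma$. Unprimed constants do not depend on $\gamma$. For $A\succeq0$, set
$$W(A)=\Xi^\top A\Xi-(\operatorname{tr}A)I_m,\qquad\Phi(A)=\sqrt m\,\|A\|_F+m\|A\|.$$
The next lemma is proved in Appendix C.

**Lemma B.2.** *There are constants $0<c_1<C_1$ such that, for fixed $A\succeq0$, the following events are likely.*

*(a) $\|W(A)\|\le C_1\Phi(A)$. Also, $\|T\Xi\|\le C(\|T\|_F+\sqrt m\|T\|)$ for any fixed matrix $T$.*

*(b) $\max_i|W(A)_{ii}|\le\gamma\,\Phi(A)$.*

*(c) For a fixed subspace $V$ with $\dim V\le c'm$, every $y\in V$ satisfies $\|\Xi^\top y\|^2\ge\frac m2\|y\|^2$ and $|\langle\xi_1,y\rangle|\le\gamma\sqrt m\|y\|$.*

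*(d) If $A\ne0$, its top $j$ eigenvalues are equal, and $m\ge Cj$, then $\lambda_j(W(A))>c_1\Phi(A)$.*

**Step 1 (A deterministic window for the eigenvalue).** Write $\lambda=\lambda_j(S)$ and
$$H(\tau)=L^{-1}(\tau I-B)L^{-\top}.$$
Then $\tau I-S=L(H(\tau)-\Xi\Xi^\top)L^\top$. By (F4), $\lambda>\tau$ if and only if $H(\tau)-\Xi\Xi^\top$ has at least $j$ negative eigenvalues.

The eigenvalues $h_1(\tau)\le\dots\le h_p(\tau)$ of $H(\tau)$ are continuous and increase strictly from $-\infty$ to $\infty$. We consider only those $\tau$ with $h_j(\tau)>0$. Let $V_\tau$ be spanned by eigenvectors for $h_1,\dots,h_{j-1}$. Let $M_\tau$ be the inverse of $H(\tau)$ on $V_\tau^\perp$, extended by zero on $V_\tau$. Put
$$g(\tau)=1-\operatorname{tr}M_\tau .$$

The function $g$ increases continuously from $-\infty$ to $1$, while $\Phi(M_\tau)$ decreases continuously to $0$. So there are $\tau_-<\tau_+$ with
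$$g(\tau_-)=c_1\Phi(M_{\tau_-}),\qquad g(\tau_+)=C_1\Phi(M_{\tau_+}).$$
Set $\varphi=\Phi(M_{\tau_-})$ and $\alpha=m/\varphi$. By monotonicity, for all $\tau\in[\tau_-,\tau_+]$,
$$c_1\varphi\le g(\tau)\le C_1\varphi,\qquad\Phi(M_\tau)\le\varphi,\qquad h_j(\tau)\ge\alpha. \tag{B.2}$$

We claim that $\lambda\in[\tau_-,\tau_+]$ is likely. Lemma B.2(a) gives $\Xi^\top M_{\tau_+}\Xi\preceq I$. Thus $H(\tau_+)-\Xi\Xi^\top$ is nonnegative on $V_{\tau_+}^\perp$, which has codimension $j-1$. Hence $\lambda\le\tau_+$.

For the other endpoint, let $A=M_{\tau_-}+h_j(\tau_-)^{-1}\Pi_{V_{\tau_-}}$. Its top $j$ eigenvalues are equal, and $H(\tau_-)\preceq A^{-1}$. Lemma B.2(d) gives
$$\lambda_j(\Xi^\top A\Xi)>\operatorname{tr}M_{\tau_-}+c_1\varphi=1.$$
By (F4), $A^{-1}-\Xi\Xi^\top$ has at least $j$ negative eigenvalues. So does $H(\tau_-)-\Xi\Xi^\top$, and hence $\lambda>\tau_-$.

**Step 2 (Subdividing the window).** Let $\vartheta_l(\tau)=\arctan(h_l(\tau)/\alpha)$. For $l\ge j$, we have $\vartheta_l=\pi/2-\arctan(\alpha/h_l)\ge\pi/4$ on the window. Since $\arctan$ is $1$-Lipschitz, the sum $\sum_l\vartheta_l$ increases across the window by at most
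$$\pi(j-1)+\alpha\big(g(\tau_+)-g(\tau_-)\big)\le Cm .$$
Cut the window into $O(m^3/\gamma)$ deterministic intervals, on each of which this sum increases by at most $c\gamma/m^2$.

Fix one such interval $[\tau,\tau']$. At most $j-1$ of the angles $\vartheta_l(\tau)$ are below $\pi/4$. So some $\vartheta\in[-\pi/4,0]$ is at distance at least $\pi/(8j)$ from all the angles at $\tau$. This distance stays at least $\pi/(16j)$ throughout the interval.

Let $\beta=\alpha\tan\vartheta\in[-\alpha,0]$. The resolvent
$$R(\cdot)=(H(\cdot)-\beta I)^{-1}$$
exists on $[\tau,\tau']$. It is decreasing there, because $R'=-RH'R\preceq0$. Its eigenvalues satisfy
$$\left|\frac{d}{d\vartheta_l}\,\frac1{\alpha\tan\vartheta_l-\beta}\right|=\frac{\cos^2\vartheta}{\alpha\sin^2(\vartheta_l-\vartheta)}\le\frac{Cj^2}\alpha .$$
If the constant $c$ in the subdivision is small enough, it follows that
$$N:=R(\tau)-R(\tau')\succeq0\qquad\text{has}\qquad\operatorname{tr}N\le\gamma/\alpha. \tag{B.3}$$

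**Step 3 (Concentration on each interval).** Write $M=M_\tau$, $V=V_\tau$, $W=W(M)$ and $T=\beta M-I$. By (B.2), $\|T\|\le2$.

All of $M,V,T,N$ are deterministic, and there are polynomially many intervals. By Lemma B.2, (B.2) and (B.3), it is likely that on every interval part (c) of the lemma holds for $V$, and
$$\|W\|\le C\varphi,\quad|W_{11}|\le\gamma\varphi,\quad\|M\Xi\|\le\frac{C\varphi}{\sqrt m},\quad\|N^{1/2}\Xi\|+\|N^{1/2}T\Xi\|\le C\sqrt{\gamma\varphi}. \tag{B.4}$$
The rest of the proof is deterministic. We use an interval that contains $\lambda$.

**Step 4 (Replacing $\lambda$ by $\tau$).**Let $y=L^\top u$. The eigenvector equation becomes
$$H(\lambda)y=\Xi w,\qquad w=\Xi^\top y.$$
There is nothing to prove if $w=0$, so rescale to $\|w\|=1$.

Put $x=\Xi w-\beta y$, so that $y=R(\lambda)x$. Define $e=(R(\tau)-R(\lambda))x$. Then $y+e=R(\tau)x$, which means
$$H(\tau)(y+e)=\Xi w+\beta e.$$
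Multiply by $M$ and use $MH(\tau)=I-\Pi_V$. With $y_0=\Pi_V(y+e)$, this gives
$$y=y_0+M\Xi w+Te. \tag{B.5}$$
Multiplying (B.5) by $\Xi^\top$ gives
$$g(\tau)w-Ww=\Xi^\top y_0+\Xi^\top Te. \tag{B.6}$$

We now bound the terms involving $e$. Let $Y=\sqrt m\,\|y\|/\varphi$. By (B.3) and (B.4),
$$\|N^{1/2}x\|\le C\sqrt{\gamma\varphi}+\sqrt{\gamma\alpha}\,\|y\|\le C\sqrt{\gamma\varphi}\,(1+Y).$$
Since $0\preceq R(\tau)-R(\lambda)\preceq N$, Cauchy–Schwarz gives $|\langle a,e\rangle|\le\|N^{1/2}a\|\,\|N^{1/2}x\|$ for every $a$. Therefore
$$\sqrt m\,\|e\|+\|\Xi^\top Te\|\le C\gamma\varphi(1+Y). \tag{B.7}$$

**Step 5 (Reading off the first coordinate).** Take norms in (B.6) and use Lemma B.2(c):
$$\sqrt m\,\|y_0\|\le C\varphi(1+\gamma Y).$$
Substituting this into (B.5) gives $Y\le C(1+\gamma Y)$. For small $\gamma$, it follows that $Y\le C$ and $\sqrt m\|y_0\|\le C\varphi$.

Lemma B.2(c) and (B.7) now bound the first coordinate of the right side of (B.6) by $C\gamma\varphi$. By (B.2) and (B.4),
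$$c_1\varphi|w_1|\le|W_{11}|+\|W\|\,\|w_{-1}\|+C\gamma\varphi\le C\gamma\varphi+C\varphi\|w_{-1}\|.$$
Choose $\gamma$ so that $C\gamma/c_1\le1/2$. Since $1\le|w_1|+\|w_{-1}\|$, we conclude that $|w_1|\le C\|w_{-1}\|$.

The chosen $\gamma$ depends only on $K$. For $m\ge Cj$, the likely events used above therefore fail with total probability at most $e^{-cm}$. ∎

## C Proofs of the Technical Lemmas

### C.1 Concentration of Gram matrices (Proof of Lemma B.2)

**(b)** Apply Definition 2.1 with $t=\gamma^2m/K^2$, and take a union bound over the columns.

**(a)** By (b), it suffices to bound the off-diagonal part of $W(A)$. Fix a unit vector $w$ and let $J$ be a uniformly random subset of $[m]$. Then
$$\sum_{i\ne l}w_iw_l\,\xi_i^\top A\xi_l=4\,\mathbb E_J[a^\top Ab],\qquad a=\sum_{i\in J}w_i\xi_i,\quad b=\sum_{l\notin J}w_l\xi_l .$$
For fixed $J$, the vectors $a$ and $b$ are independent and satisfy (A.1). Let $G$ be an independent standard Gaussian vector. For $|\mu|\le c/\|A\|$,
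$$\mathbb Ee^{\mu a^\top Ab}\le\mathbb Ee^{C\mu^2\|Ab\|^2}=\mathbb Ee^{\sqrt{2C}\mu\,G^\top Ab}\le\mathbb Ee^{2C^2\mu^2\|AG\|^2}\le e^{4C^2\mu^2\|A\|_F^2}.$$
By Jensen's inequality and the Chernoff bound, the off-diagonal form is at most $C\Phi(A)$ in absolute value with probability at least $1-2e^{-4m}$. A union bound over a $1/4$-net of size $9^m$ proves the first claim. For the second, take $A=T^\top T$ and use $\|T^\top T\|_F\le\|T\|\|T\|_F$.

**(c)** The lower bound is (F2), applied to the projections of the $\xi_i$ onto $V$. The upper bound is (b) with $A=\Pi_V$ and with $\gamma^2/4$ in place of $\gamma$.

**(d)** We first note that, for any fixed $A'\succeq0$, it is likely that
$$W(A')\succeq-C_2\sqrt m\,\|A'\|_F\,I, \tag{C.1}$$
where $C_2\ge1$. To see this, form $A''$ by setting the $m$ largest eigenvalues of $A'$ to zero. Then $\operatorname{tr}(A'-A'')\le\sqrt m\|A'\|_F$ and $\|A''\|\le\|A'\|_F/\sqrt m$. Apply (a) to $A''$, and use $W(A')\succeq W(A'')-\operatorname{tr}(A'-A'')I$.

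Now write $a=\|A\|$, $F=\|A\|_F$, $W=W(A)$ and $\Phi=\Phi(A)$.

*Case 1: $\sqrt m\,a\ge8C_2F$.* Write $A=a\Pi_V+A'$ with $\dim V=j$ and $A'\succeq0$. By (c), $\Xi^\top\Pi_V\Xi$ has $j$ eigenvalues that are at least $m/2$. By (C.1) and Weyl's inequality,
$$\lambda_j(W)\ge a(m/2-j)-C_2\sqrt mF\ge ma/8\ge\Phi/16 .$$

*Case 2: $\sqrt m\,a<8C_2F$.* Here $\Phi\le C\sqrt mF$ and $\Phi(A^2)\le CF^2$. Applying (b) to $A^2$ with a small enough constant gives $\|A\xi_i\|^2\ge F^2/2$ for all $i$.

Condition on $\xi_i$, and apply (c) to the other $m-1$ columns and the line through $A\xi_i$. This gives $\sum_{l\ne i}W_{il}^2\ge(m-1)F^2/4$ for every $i$. Hence $\|W\|_F^2\ge cm\Phi^2$. Together with (a),
$$\sum_l|\lambda_l(W)|\ge\|W\|_F^2/\|W\|\ge c_2m\Phi .$$

By (b), $|\operatorname{tr}W|\le c_2m\Phi/2$. So the positive eigenvalues sum to at least $c_2m\Phi/4$. The first $j-1$ of them contribute at most $jC_1\Phi\le c_2m\Phi/8$. Therefore $\lambda_j(W)\ge c_2\Phi/8$. ∎

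### C.2 The centroids (Proof of Lemma 4.2)

Weyl's inequality gives $\|X-\hat X\|\le\Lambda$. So $\hat X-P$ has norm at most $2\Lambda$ and rank at most $2k$, and $\|\hat X-P\|_F^2\le8k\Lambda^2$. This also bounds the optimal $k$-means cost. By the triangle inequality,
$$\sum_i\|\hat c_{\tilde z_i}-\theta_{z_i}\|^2\le Ck\Lambda^2 .$$

Averaging within a true cluster shows that each center has a centroid within distance $C\sqrt k\delta\le\Delta/8$. These $k$ centroids are distinct, which gives the relabeling.

If $\tilde z_i\ne z_i$, then $\|\hat c_{\tilde z_i}-\theta_{z_i}\|\ge\Delta/2$. If $\hat z_i\ne z_i$, then $\|\hat X_i-\theta_{z_i}\|\ge\Delta/4$. The two sums of squares above bound the number of such indices. ∎

### C.3 Truncation and a single sample (Proof of Lemma 4.3)

Each center appears at least $s$ times in $P$. As in [Vu18], for any matrix $T$,
$$\sqrt s\,\|T\theta_a\|\le\|TP\|\le\|TX\|+\|T\|\Lambda. \tag{C.2}$$

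Let $\mathcal H=\{j:\hat\sigma_j>2\Lambda\}\subseteq[k]$. Let $\Pi_{\rm hi}$ project onto the span of the $u_j$ with $j\in\mathcal H$, and let $\Pi_{\rm lo}$ project onto the span of the remaining $u_j$ with $j\le k$. Apply (C.2) with $T=I-\Pi_{\rm hi}$ and with $T=\sum_{j\in\mathcal H}\hat\sigma_j^{-1}u_ju_j^\top$. This gives
$$\|(I-\Pi_{\rm hi})\theta_a\|\le3\delta,\qquad\sum_{j\in\mathcal H}\frac{\langle u_j,\theta_a\rangle^2}{\hat\sigma_j^2}\le\frac9{4s}. \tag{C.3}$$
Since $\langle u_j,X_i\rangle=\hat\sigma_jv_j(i)$, we also have $\|\Pi_{\rm lo}X_i\|\le2\Lambda\rho_i$.

Let $\Pi$ project onto the top $k$ left singular vectors of $X^{(i)}$, and put $\varepsilon^\perp=(I-\Pi)\varepsilon_i$. Applying (C.2) to $X^{(i)}$, with $s-1$ in place of $s$, gives $\|(I-\Pi)\theta_a\|\le3\delta$. In particular, $\|(I-\Pi)X_i\|\le4\Lambda$. Since $(I-\Pi)\theta_a\in U_i$, we also have
$$\|\Pi\varepsilon_i\|\le\omega_i,\qquad|\langle\varepsilon^\perp,\theta_a\rangle|\le3\delta\omega_i. \tag{C.4}$$

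The matrix $B=X^{(i)}X^{(i)\top}$ commutes with $\Pi$, and $\|B(I-\Pi)\|\le\Lambda^2$. For $j\in\mathcal H$, the equation $(\hat\sigma_j^2I-B)u_j=\hat\sigma_jv_j(i)X_i$ therefore yields
$$\|(I-\Pi)u_j\|\le6\Lambda|v_j(i)|/\hat\sigma_j .$$
Thus $|\langle\varepsilon^\perp,u_j\rangle|\le6\Lambda^2|v_j(i)|/\hat\sigma_j$. By (C.3) and Cauchy–Schwarz,
$$\|\Pi_{\rm hi}\varepsilon^\perp\|\le3\Lambda\rho_i,\qquad|\langle\Pi_{\rm hi}\varepsilon^\perp,\theta_a\rangle|\le9\delta\Lambda\rho_i. \tag{C.5}$$

The first claim now follows from
$$\hat X_i-\theta_{z_i}=\Pi_{\rm lo}X_i+\Pi_{\rm hi}\Pi\varepsilon_i+\Pi_{\rm hi}\varepsilon^\perp-(I-\Pi_{\rm hi})\theta_{z_i}.$$
For the second claim, write
$$\hat X_i-X_i=\big[\Pi_{\rm lo}X_i-(I-\Pi_{\rm hi})(\theta_{z_i}+\Pi\varepsilon_i)\big]-\varepsilon^\perp+\Pi_{\rm hi}\varepsilon^\perp .$$
The bracket lies in the range of $I-\Pi_{\rm hi}$ and has norm at most $3b_i$. By (C.3), its inner product with $\theta_a$ is at most $9\delta b_i$ in absolute value. The other two terms are covered by (C.4) and (C.5). ∎

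## D Lower Bounds (Proof of Theorem 3.5)

In this appendix, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in the other parameters. For a vector, it refers to the norm.

Let $\mathbf 1_1,\mathbf 1_2\in\mathbb R^n$ be the cluster indicators. Define orthonormal vectors $f_1,f_2$ and the signal $P$ by
$$f_1=\frac{2\cdot\mathbf 1_1-\mathbf 1_2}{\sqrt{5s}},\qquad f_2=\frac{\mathbf 1_1+2\cdot\mathbf 1_2}{\sqrt{5s}},\qquad P=\mu_1e_1f_1^\top+\mu_2e_2f_2^\top .$$
We will choose $\mu_2^2\le p$. The equation $\Delta^2=(9\mu_1^2+\mu_2^2)/(5s)$ then determines $\mu_1$. Since $\Delta^2n/p=\sqrt{Q_0}$ is large, $\mu_1\asymp\Delta\sqrt n$.

**Lemma D.1.** *Suppose $\|E\|\le2\sqrt p$, $\hat\sigma_2^2\ge p/2$, and $\langle v_2,\mathbf 1_2-\mathbf 1_1\rangle\ge\sqrt n/10$. Under the relabeling that attains $\ell$, a sample $i$ of cluster 1 is mislabeled whenever*
$$\frac p{\sqrt n}\,v_2(i)\ge C_3\Delta^2\big(1+\sqrt n\,|v_1(i)|\big), \tag{D.1}$$
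*where $C_3$ is an absolute constant.*

*Proof.* By Lemma 4.2, both $\tilde z$ and $\hat z$ differ from $z$ in $o(n)$ places. So the relabeling of that lemma attains $\ell$. Moreover, $\hat c_a=\hat Xw_a$ for averaging vectors $w_a$ with $\|w_a-\mathbf 1_a/s\|=o(n^{-1/2})$. Hence
$$\langle u_2,\hat c_2-\hat c_1\rangle=\hat\sigma_2\langle v_2,w_2-w_1\rangle\ge c\,\hat\sigma_2/\sqrt n .$$
We also have $\|\hat c_a\|\le C\Delta$ and $\hat\sigma_1\le C\Delta\sqrt n$. When $v_2(i)\ge0$, it follows that
$$\|\hat X_i-\hat c_1\|^2-\|\hat X_i-\hat c_2\|^2\ge c\,p\,v_2(i)/\sqrt n-C\Delta^2(1+\sqrt n|v_1(i)|).$$
This is positive under (D.1) for large $C_3$. ∎

### D.1 Sub-Gaussian noise

**The construction.** Let $d=p-2$, $\mu_2^2=d$, and $q=c_4/Q_0$ for a small absolute constant $c_4$. Take
$$\varepsilon_i=\chi_i\,(0,0,g_i),\qquad\chi_i\sim\mathrm{Bernoulli}(q),\quad g_i\sim N(0,I_d),$$
all independent. Assumption 3.1 holds with $\sigma=1$. The noise is orthogonal to the centers, so $\mathrm{Or}(\eta)=0$ for $\eta<1$.

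Call sample $i$ *active* if $\chi_i=1$. With $D=\operatorname{diag}(\chi)$ and $A=\mu_1^2/d\ge4$,
$$X^\top X/d=Af_1f_1^\top+f_2f_2^\top+D+W,\qquad\text{where }W=DWD .$$

For small $c_0$, the number $qn\ge c_4/c_0$ is large. By the Chernoff bound and (F2), with probability at least $1/2$, each cluster has between $qn/3$ and $qn$ active samples and $\|W\|\le C\sqrt{qn/d}$. We work on this event.

Let $\kappa=\|Df_2\|\asymp\sqrt q$. Then $\kappa=o(1)$, $\|Df_1\|\le2\kappa$, and $\|W\|=o(\kappa)$. In particular, $\|E\|\le2\sqrt p$.

**The second singular value.** For $y\in[\kappa/2,2\kappa]$, let $G=((1+y)I-D-W)^{-1}\succ0$ and $\Gamma_{ab}=f_a^\top Gf_b$. We have
$$Gf_a=\frac{(I-D)f_a}{1+y}+\frac{Df_a}y+o(1),$$
where the error is supported on the active samples. Consequently,
$$\Gamma_{11}=1+O(\kappa),\qquad\Gamma_{12}=O(\kappa),\qquad\Gamma_{22}=1-y+\kappa^2/y+o(\kappa).$$

By (F4), the number of eigenvalues of $X^\top X/d$ above $1+y$ equals the number of positive eigenvalues of $\Gamma-\operatorname{diag}(1/A,1)$. This number is two at $y=\kappa/2$ and at most one at $y=2\kappa$. So $\hat\sigma_2^2=d(1+y)$ for some $y\in[\kappa/2,2\kappa]$.

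**The singular vectors.** For this $y$, we have $v_2=G(a_1f_1+a_2f_2)$ with $a_1=A\langle f_1,v_2\rangle$ and $a_2=\langle f_2,v_2\rangle$. Choose the sign of $v_2$ so that $a_2\ge0$. Taking the inner product with $f_1$ gives $(1/A-\Gamma_{11})a_1=\Gamma_{12}a_2$, so $|a_1|\le C\kappa a_2$. Hence
$$v_2=a_2\big(f_2+Df_2/y+o(1)\big).$$

Since $\|f_2+Df_2/y\|^2\le5+o(1)$, we get $a_2\ge0.4$. Also,
$$\langle v_2,\mathbf 1_2-\mathbf 1_1\rangle=a_2\sqrt{n/10}+o(\sqrt n),$$
so Lemma D.1 applies. The formula for $v_2$ further shows that all but $o(qn)$ active samples have $v_2(i)\ge c/\sqrt{qn}$.

For $v_1$, multiply its eigenvector equation by $D$ and use $\hat\sigma_1^2/d\ge A$. This gives
$$\|Dv_1\|\le\frac{(2A+1)\kappa}{A-2}\le5\kappa .$$
So all but $qn/12$ active samples have $\sqrt n|v_1(i)|\le C$.

**Conclusion.** At least $qn/6$ active samples of cluster 1 satisfy both bounds. For these samples, the left side of (D.1) is at least $cp/(n\sqrt q)=c\Delta^2/\sqrt{c_4}$, and the right side is at most $C\Delta^2$. For small $c_4$, all of them are mislabeled. Thus $\mathbb E\,\ell\ge q/12$. ∎

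### D.2 Gaussian noise

**The construction.** Take $\mu_2^2=b\sqrt{pn}$, where $b$ is a large absolute constant chosen before $C_0$. The first two rows of $X$ are $x_a=\mu_af_a+g_a$, with $g_a\sim N(0,I_n)$. Let $Z$ consist of the remaining $d=p-2$ rows, and put $W=Z^\top Z-dI$. Then
$$X^\top X=dI+x_1x_1^\top+x_2x_2^\top+W .$$

Let $\Pi$ project onto the orthogonal complement of $\{f_1,f_2,g_1,g_2\}$. With probability at least $1/2$,
$$\|E\|\le2\sqrt p,\qquad\|g_1\|,\|g_2\|\le2\sqrt n,\qquad\|W\|\le C\sqrt{pn},\qquad\|\Pi Wf_2\|\ge\sqrt{pn}/2 .$$
For the last bound, note that given $g_1,g_2$ and $Zf_2$, the vector $\Pi Wf_2=\Pi Z^\top Zf_2$ has law $N(0,\|Zf_2\|^2\Pi)$. We work on this event.

**The singular vectors.** Apply (F3) to $X^\top X-dI$ twice, with unperturbed matrices $x_1x_1^\top$ and $x_1x_1^\top+x_2x_2^\top$. Together with Weyl's inequality and $v_1\perp v_2$, this gives, after choosing signs,
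$$\|v_1-f_1\|\le C/\Delta,\qquad\|v_2-f_2\|\le C/b,\qquad\hat\sigma_2^2-d\asymp b\sqrt{pn}.$$
For large $b$, Lemma D.1 applies. Moreover, $(\hat\sigma_2^2-d)\Pi v_2=\Pi Wv_2$, and the right side has norm at least $\sqrt{pn}/4$.

From now on, absorb $b$ into the constants. Let $v_a^\perp$ be the component of $v_a$ orthogonal to $f_1$ and $f_2$. We have shown that
$$\|v_1^\perp\|\le C/\Delta,\qquad\|v_2^\perp\|\ge c .$$

**A random rotation.** Let $U$ be an independent, uniformly random orthogonal matrix that fixes $f_1$ and $f_2$. Then $XU$ has the same law as $X$, and it also satisfies the hypotheses of Lemma D.1. Its right singular vectors are $v_a'=U^\top v_a$. For a fixed $i$ in cluster 1,
$$v_a'(i)=\langle v_a^\perp,w\rangle+O(n^{-1/2}),$$
where $w$ is uniform on the sphere of radius $\sqrt{1-1/s}$ in $\{f_1,f_2\}^\perp$.

Let $t=C_5\sqrt{Q_0/n}$ for a large constant $C_5$, and take $c_0$ small enough that $t\le1/8$. Project $w$ onto a plane containing $v_1^\perp$ and $v_2^\perp$. This projection has density at least $cn\,e^{-Cnt^2}$ on the disc of radius $3t$. So with probability at least $e^{-CQ_0}$, it lies within distance $t$ of $2t\,v_2^\perp/\|v_2^\perp\|$. In that case,
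$$\frac p{\sqrt n}\,v_2'(i)\ge c\,C_5\Delta^2,\qquad\sqrt n\,|v_1'(i)|\le C+CC_5\frac{\Delta n}p\le C(1+C_5c_0).$$

Choosing $C_5$ large and then $c_0$ small makes (D.1) hold for $XU$. Each sample of cluster 1 is therefore mislabeled with probability at least $\frac12e^{-CQ_0}$. After increasing $C$, this gives $\mathbb E\,\ell\ge e^{-CQ_0}$. ∎
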